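# The Price of Lifting: Selecting State Variables from Mutual Exclusion Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant synthesis for planning produces lifted templates, each instance of which can serve as a multi-valued state variable. We ask whether an encoding with the fewest variables can also be chosen at the lifted level, by taking or leaving each template as a whole. We consider encodings of all well-typed atoms with distinct arguments, over disjoint types. Whole templates are exactly optimal if no relation has two arguments of the same type. They are optimal up to a factor $1+O(1/n)$ if no template has two fixed arguments of the same type, where $n$ is the size of the smallest type. With a single type and relations of arity at most $a\ge3$, they lose at most a factor $a!$, and this constant is best possible. In the single-type case, the asymptotic density of an optimal encoding is a Turán-type quantity that can be approximated to any accuracy on a small problem. However, it is undecidable whether whole templates are optimal for all problem sizes. This holds already for STRIPS temporal domains with relations of arity at most three and templates with at most two fixed arguments.

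## 1. Introduction

This paper studies the step that turns mutual exclusion invariants into state variables. Bernardini, Fagnani and Smith (2017, 2018), building on Helmert (2009), describe such invariants by *templates* and verify them without grounding the domain. Each instance of a template is a set of atoms of which at most one is true at a time, and so can become a state variable.

Instances overlap, and a choice has to be made among them. In the Floortile domain, for example, the atom `robot-at(r,x)` belongs both to an instance for the robot `r` and to an instance for the tile `x`. We can choose among templates, keeping all the instances of each chosen template, or we can choose among individual instances. We call the first kind of choice a *lifted cover* and the second a *ground cover*. We determine how much the first can lose against the second.

### 1.1. Motivations

Bernardini et al. assess their synthesis by the number of state variables that it yields, and report that fewer variables often speed up search. It is therefore natural to ask for the smallest number that a given family of templates allows.

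The covering problem is invariant under renaming objects, so one may expect an optimal solution that treats all objects alike. If there is one, both the synthesis and the selection can be done on the domain. We show that this expectation is correct under simple conditions on types, and that it can fail badly once a template fixes two objects of the same type.

### 1.2. Contributions of the paper

Throughout, a cover must contain all well-typed atoms with distinct arguments, and types are disjoint.

From a theoretical point of view:

- For one type and arity at most $a\ge 3$, the worst ratio between the best lifted and the best ground cover has supremum exactly $a!$ (Theorems 4 and 7). The lower bound holds even if the lifted cover may use every invariant template of the domain. It uses universally quantified negative conditions.
- It is undecidable whether lifted covers are optimal for all problem sizes (Theorem 15 and Corollary 16). The domains used have one type, positive unquantified conditions and arity at most three.

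From a practical point of view:

- Lifted covers are optimal when no relation repeats a type (Theorem 4), and asymptotically optimal when no template repeats a type among its fixed arguments (Theorem 5). Both conditions can be read off the domain and its templates.
- For one type and templates with at most $k$ fixed arguments, $k\ge2$, a ground cover within $\varepsilon n^k+O(n^{k-1})$ of the optimum on $n$ objects is described by a table that does not depend on $n$ (Theorem 8).

### 1.3. Organisation of the paper

Section 2 defines covers. Section 3 gives the conditions under which lifted covers are optimal, and Section 4 determines their worst case. Section 5 deals with approximation and Section 6 with undecidability. Sections 7 and 8 discuss related work and conclude. The longer proofs are in the Appendix.

## 2. Templates and Covers

We write $[m]=\{1,\dots,m\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The objects are partitioned into types, with $n_\theta$ objects of type $\theta$. A relation $r$ has an arity $a(r)\ge1$ and a type at each position. An *atom* is an expression $r(\bar o)$, where $\bar o$ is a well-typed tuple of distinct objects. As in Bernardini et al., schemas are grounded injectively.

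Let $d_\theta$ be the largest number of positions of type $\theta$ in a relation. We assume $n_\theta\ge d_\theta$, so every relation has an atom.

**Definition 1 (Template).** A *template* $T$ has $k\ge 0$ typed *slots* and a non-empty set of *components* $(r,\sigma)$. Here $\sigma:[k]\to[a(r)]$ is injective, respects types and misses at most one position, called the *counted* position. For each well-typed tuple $\bar x$ of $k$ distinct objects, the *instance* $T(\bar x)$ contains the atoms $r(\bar o)$ such that $\bar o\circ\sigma=\bar x$ for some component $(r,\sigma)$ of $T$. We denote the number of instances by $N_T$.

The slots are the fixed arguments, that is, the blocks of the admissible partition of Bernardini et al. Our definition is slightly more liberal than theirs about repeating a relation within a template. The templates in our lower bounds use each relation at most once.

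A *family* $\mathcal F$ is a finite set of templates in which every relation occurs. Two distinct atoms *conflict* if an instance of $\mathcal F$ contains both.

**Definition 2 (Covers).** A *ground cover* is a set of instances of $\mathcal F$ that together contain every atom. It is *lifted* if it contains all or none of the instances of each template. The least sizes of a ground and of a lifted cover are denoted by $G_{\mathcal F}$ and $L_{\mathcal F}$.

If the templates are invariant, a cover gives an encoding: assign each atom to one chosen instance that contains it, and give each variable a null value. When there is one type with $n$ objects, we write $G_{\mathcal F}(n)$ and $L_{\mathcal F}(n)$.

Our lower bounds also refer to two quantities that depend on the planning problem only. A *mutex set* is a set of atoms of which at most one holds in each reachable state, and a template is *invariant* if all its instances are mutex sets.

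- $G^*$ is the least number of arbitrary mutex sets that cover the atoms.
- $L^*$ is the least size of a lifted cover made of arbitrary invariant templates.

**Example 1 (Turán systems).** Take one type and one relation $r$ of arity $k+1$. Take one template with $k$ slots, whose components are given by the $k+1$ increasing maps $\sigma$. Then $L(n)=(n)_k$.

Let $t(n,k)$ be the least number of $k$-subsets of $[n]$ such that every $(k+1)$-subset contains one of them. We have
$$G(n)=k!\;t(n,k).$$
Indeed, all orderings of the sets in such a system form a cover. Conversely, given a cover $X$ and a linear order on the objects, the increasing tuples of $X$ form such a system. For a random order, their expected number is $|X|/k!$.

For $k=2$, Mantel's theorem gives $G(n)=n(n-1)-2\lfloor n^2/4\rfloor$. So we save half of the variables by splitting the objects into two halves and using only pairs within a half. For $k=3$, computing $G(n)$ is Turán's tetrahedron problem.

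### 2.1. Every family comes from a domain

We use a special case of the strong safety criterion of Bernardini et al. (2017, Section 4). A set $Z$ is a mutex set if at most one of its atoms holds initially and each instantaneous action, including each start or end fragment, is of one of these kinds:

- *irrelevant*: it adds no atom of $Z$;
- *balanced*: it adds one atom of $Z$, and requires and deletes another;
- *bounded*: it adds one atom of $Z$, and requires all atoms of $Z$ to be false.

Given $\mathcal F$, the domain $\mathcal D_\forall(\mathcal F)$ has one durative schema $\mathtt{hold}_r(\bar y)$ of unit duration for each relation $r$. Its start requires every instance containing $r(\bar y)$ to have no true atom, and adds $r(\bar y)$. This condition is a finite list of negative literals, each with at most one universal quantifier. Its end deletes $r(\bar y)$. The initial state is empty and the goal is trivial.

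**Proposition 3.** In $\mathcal D_\forall(\mathcal F)$ all templates of $\mathcal F$ are invariant. Every atom is reachable, and two distinct atoms can be true together if and only if they do not conflict.

*Proof.* For each instance, every start is bounded or irrelevant and every end is irrelevant. If two atoms do not conflict, their actions can be started one after the other and then overlap. ∎

## 3. When Lifted Covers Are Optimal

Our first bound compares a problem with the smallest one. Let $\rho(\mathcal F)$ be the largest number of instances that a template has when there are exactly $d_\theta$ objects of each type $\theta$.

**Theorem 4.** For every family and every set of objects, $L_{\mathcal F}\le\rho(\mathcal F)\,G_{\mathcal F}$. In particular:

1. if no relation has two positions of the same type, then $L_{\mathcal F}=G_{\mathcal F}$;
2. if there is one type and all arities are at most $a$, then $L_{\mathcal F}\le a!\,G_{\mathcal F}$.

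*Proof.* Let $X$ be an optimal ground cover. Choose at random $d_\theta$ objects of each type. Let $S$ be the set of templates that have an instance in $X$ whose slots all hold chosen objects. Every relation has an atom over the chosen objects, so it occurs in $S$. Hence the instances of $S$ form a lifted cover.

A given instance of $T$ lies on the chosen objects with probability at most $\rho/N_T$. The expectation of $\sum_{T\in S}N_T$ is therefore at most $\rho|X|$. In case 1 we have $\rho=1$, and in case 2 we have $\rho\le a!$. ∎

A relation may well repeat a type, as `on(block,block)` does. This is almost harmless as long as one of the two positions is always counted.

**Theorem 5.** Suppose that no template has two slots of the same type. If there are $R$ relations and every type has at least $\nu\ge2$ objects, then
$$L_{\mathcal F}\le\Big(1+\frac{R}{\nu-1}\Big)G_{\mathcal F}.$$

Computing $L_{\mathcal F}$ is a weighted set cover problem whose elements are the relations. Dynamic programming over sets of relations solves it in $O(2^R|\mathcal F|)$ arithmetic operations, whatever the number of objects.

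**Example 2 (Floortile domain).** The relations that actions modify are `robot-at(robot,tile)`, `painted(tile,color)`, `robot-has(robot,color)` and `clear(tile)`. None of them repeats a type. So, for any family of templates over these relations and any problem size, no selection of individual instances beats the best selection of whole templates.

## 4. The Worst Case

We now show that the factor $a!$ is the right one. Let $k=a-1$ and $K=a!$, which is the number of injections $[k]\to[a]$.

The idea is to hash the objects into $m$ buckets, and to give each $k$-tuple of distinct buckets its own pool of templates. A ground cover then uses about one pool per tuple of objects, while a lifted cover needs about $K$ pools.

Fix $m\ge a$, and let $\Lambda$ be the set of $k$-tuples of distinct elements of $[m]$. Note that $|\Lambda|\ge K$. Take disjoint *pools* $\Pi_u$, for $u\in\Lambda$, with $t$ vertices each. For $\Delta\subseteq\Lambda$ with $|\Delta|=K-1$, a *$\Delta$-edge* is a set with exactly $K$ vertices in each pool indexed outside $\Delta$ and none in the others.

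**Lemma 6.** Let $0<\varepsilon<1$. For all large $t$ there is a hypergraph, each edge of which is a $\Delta$-edge for some $\Delta$, such that:

1. any non-empty collection of pairwise intersecting edges has a common vertex;
2. any set of vertices that meets all edges has size at least $(1-\varepsilon)Kt$.

The vertices will be the templates and the edges will be the relations. Property 1 ensures that no unintended invariant can help the lifted cover.

**Theorem 7.** For every $a\ge3$ and $\varepsilon>0$ there is a single-type family $\mathcal F$, with relations of arity $a$ and templates with $a-1$ slots, such that in $\mathcal D_\forall(\mathcal F)$
$$L_{\mathcal F}(n)\ \ge\ L^*(n)\ \ge\ (a!-\varepsilon)\,G_{\mathcal F}(n)\qquad\text{for all } n\ge a.$$

Thus, for ternary relations, whole templates can need almost six times as many variables as necessary.

## 5. Approximating the Optimum

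Hashing into buckets is essentially all that a large ground cover can do. Consider one type, and let $k\ge2$ be the largest number of slots of a template. Call a relation *core* if it occurs only in templates with $k$ slots, and let $R_0$ be the number of core relations. For $m\ge k+1$, let $v_m\,(m)_k$ be the least number of instances that cover all core atoms on $m$ objects.

**Theorem 8.** The limit $\delta(\mathcal F)=\lim_{n}G_{\mathcal F}(n)/n^k$ exists, and for every $m\ge k+1$
$$v_m\ \le\ \delta(\mathcal F)\ \le\ v_m+\frac{R_0k^3}{m}.$$
Moreover, there is a ground cover of size $(v_m+R_0k^3/m)\,n^k+O(n^{k-1})$ in which membership of $T(\bar x)$ depends only on $T$ and on the buckets of $\bar x$, in a balanced partition of the objects into $m$ buckets. The membership table does not depend on $n$.

If $R_0\ge1$, then $\delta\ge v_{k+1}\ge1/(k+1)!$. In that case the theorem gives covers within any factor $1+\varepsilon$ of the optimum for large $n$.

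## 6. Undecidability

We reduce from the halting problem for two-counter machines (Minsky, 1967). A non-halting state of a machine $M$ has one of two instructions, each acting on a counter $j\in\{1,2\}$:

- increment $j$ and go to $q'$;
- go to $q'$ if $j$ is zero, and otherwise decrement $j$ and go to $q''$.

The machine starts in a non-halting state $q_0$ with both counters zero.

The reduction has three steps. We first express halting by the sign of a weight on finite structures. We then turn the weight into the size of a cover, and finally turn the templates into a STRIPS domain.

### 6.1. From machines to weighted structures

We use unary predicates $I,H,P_0,P_1,Q_q,Q'_q$ and binary predicates $E_0,E_1,S,X_j,X'_j$. In the intended structure, each time step is a block of elements three times as large as the previous block. The predicates $I$ and $H$ mark the first and the last block, and $P_p$ marks the parity of a block. The relation $E_p$ ties a block of parity $p$ to the next one. Finally, $X_j(x,y)$ says that counter $j$ at the time of $x$ equals the time of $y$.

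Let $\Phi$ consist of the following universally quantified rules, for $p\in\{0,1\}$ and $j\in\{1,2\}$. Each has at most three variables.

- **(R1)** $E_0$ and $E_1$ are equivalence relations, and $\neg(P_0(x)\wedge P_1(x))$.
- **(R2)** $I(x)\wedge I(y)\to P_0(x)\wedge E_0(x,y)\wedge Q_{q_0}(x)\wedge X_1(x,y)\wedge X_2(x,y)$.
- **(R3)** $P_p(x)\wedge P_p(y)\wedge E_{1-p}(x,y)\to E_p(x,y)$.
- **(R4)** $P_p(x)\wedge P_p(y)\wedge E_p(x,y)\wedge H(x)\to H(y)$.
- **(R5)** $P_p(x)\wedge P_{1-p}(y)\wedge E_p(x,y)\to S(x,y)$.
- **(R6)** If $q$ increments $j$: $\;Q_q(x)\wedge X_j(x,y)\wedge S(y,z)\to Q'_{q'}(x)\wedge X'_j(x,z)$.
- **(R7)** If $q$ tests $j$: $\;Q_q(x)\wedge X_j(x,y)\wedge I(y)\to Q'_{q'}(x)\wedge X'_j(x,y)$, and $\;Q_q(x)\wedge X_j(x,y)\wedge S(z,y)\to Q'_{q''}(x)\wedge X'_j(x,z)$.
- **(R8)** If $q$ acts on $j$: $\;Q_q(x)\wedge X_{3-j}(x,y)\to X'_{3-j}(x,y)$.
- **(R9)** $S(x,z)\wedge Q'_q(x)\to Q_q(z)$, and $\;S(x,z)\wedge X'_j(x,y)\to X_j(z,y)$.
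- **(R10)** If $q$ is non-halting: $\;Q_q(x)\to\neg H(x)$.

Put $\lambda_p(x)=-3$ if $P_p(x)\wedge\neg H(x)$, put $\lambda_p(x)=1$ if $P_{1-p}(x)\wedge\neg I(x)$, and put $\lambda_p(x)=0$ otherwise. With square brackets denoting truth values, define
$$w(x,y)=\sum_{p=0,1}[E_p(x,y)]\,\lambda_p(x)\lambda_p(y)-[I(x)\wedge I(y)],\qquad w(\mathfrak A)=\sum_{x,y\in\mathfrak A}w(x,y).$$
We have $-7\le w(x,y)\le10$. Write $\lambda_p(C)=\sum_{x\in C}\lambda_p(x)$. In a model of $\Phi$,
$$w(\mathfrak A)=\sum_{p}\ \sum_{C\text{ class of }E_p}\lambda_p(C)^2-|I|^2. \tag{1}$$

A cover can always escape the rules on a pair of objects by choosing extra instances on that pair. We therefore need a lower bound on $w$ that survives such exceptions. Its proof relies on the following consequence of the pivot argument of Ailon, Charikar and Newman (2008).

**Lemma 9.** Let $W$ be a set of pairs of vertices of a graph. Suppose that every triple that spans exactly two edges contains a pair from $W$. Then the graph can be made a disjoint union of cliques by changing at most $3|W|$ pairs.

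**Proposition 10.**

1. If $M$ halts, there is $c>0$ such that, for all large $n$, $\Phi$ has a model $\mathfrak A$ with $n$ elements and $w(\mathfrak A)\le-cn^2$.
2. Suppose that $M$ does not halt. Let $\mathfrak A$ be a finite structure with $E_0$ and $E_1$ symmetric, and let $W$ be a set of unordered pairs of distinct elements. If $\Phi$ holds on every subset of $\mathfrak A$ that contains no pair from $W$, then $w(\mathfrak A)+180|W|\ge0$.

### 6.2. From structures to templates

In the next result, the instances left out of a cover describe a structure, and the atoms to be covered enforce $\Phi$.

**Proposition 11.** From $M$ one can compute a single-type family $\mathcal G$, with arities at most three and templates with one or two slots and at least two components, such that:

1. if $M$ does not halt, then $G_{\mathcal G}(n)=L_{\mathcal G}(n)$ for all $n\ge3$;
2. if $M$ halts, then $G_{\mathcal G}(n)\le L_{\mathcal G}(n)-cn^2$ for some $c>0$ and all large $n$.

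### 6.3. From templates to STRIPS domains

It remains to remove quantified conditions and to rule out unintended mutex sets.

**Definition 12 (Tidy family).** A single-type family of maximal arity $a$ is *tidy* if each template has at least one slot and contains each relation at most once, and if, for all $n>a$:

- (T1) every non-empty set of pairwise conflicting atoms lies in one instance;
- (T2) no instance is contained in another.

**Lemma 13.** Let $\mathcal G$ be a single-type family whose templates have at least one slot and at least two components. One can compute a tidy family $\mathcal F$, with the same maximal arity and the same maximal number of slots, such that $L_{\mathcal F}(n)-G_{\mathcal F}(n)=L_{\mathcal G}(n)-G_{\mathcal G}(n)$.

For a tidy family $\mathcal F$, the domain $\mathcal D_{\rm lock}(\mathcal F)$ treats each instance as a lock. It has two new relations $\mathtt{free}_T$ and $\mathtt{busy}_T$ on the slots of each template $T$. We call the relations and atoms of $\mathcal F$ *old*. Each old relation $r$ has a schema $\mathtt{hold}_r(\bar y)$ of unit duration, given in the table below, where $(T,\sigma)$ ranges over the pairs with $(r,\sigma)\in T$.

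| | requires and deletes | adds |
|---|---|---|
| start | all $\mathtt{free}_T(\bar y\circ\sigma)$ | $r(\bar y)$ and all $\mathtt{busy}_T(\bar y\circ\sigma)$ |
| end | $r(\bar y)$ and all $\mathtt{busy}_T(\bar y\circ\sigma)$ | all $\mathtt{free}_T(\bar y\circ\sigma)$ |

The problem of size $n$ has $n$ objects, an initial state made of all $\mathtt{free}$ atoms, and a trivial goal. Let $\mathcal F^+$ contain, for each $T\in\mathcal F$, the template $T\cup\{\mathtt{free}_T\}$ and the template $\{\mathtt{free}_T,\mathtt{busy}_T\}$. Every fragment is balanced or irrelevant for each instance of $\mathcal F^+$, so these templates are invariant.

**Proposition 14.** Let $\mathcal F$ be tidy with maximal arity $a$, let $n>a$, and put $N=\sum_{T\in\mathcal F}N_T$. In $\mathcal D_{\rm lock}(\mathcal F)$,
$$G^*(n)=G_{\mathcal F^+}(n)=N+G_{\mathcal F}(n),\qquad L^*(n)=L_{\mathcal F^+}(n)=N+L_{\mathcal F}(n).$$

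We can now state the main result of this section.

**Theorem 15.** From a two-counter machine $M$ one can compute a single-type STRIPS temporal domain of the form $\mathcal D_{\rm lock}(\mathcal F)$, with relations of arity at most three, such that:

1. if $M$ does not halt, then $G^*(n)=L^*(n)$ for all $n\ge4$;
2. if $M$ halts, then $G^*(n)\le(1-c)L^*(n)$ for some $c>0$ and all large $n$.

For $n\ge4$, both optima are attained within the family $\mathcal F^+$, whose templates have at most two slots and pass the strong safety test.

*Proof.* Combine Proposition 11, Lemma 13 and Proposition 14, and note that $L^*(n)=O(n^2)$. ∎

**Corollary 16.** For these domains, it is undecidable whether $G^*(n)=L^*(n)$ for all $n\ge4$, and whether $G^*(n)/L^*(n)\to1$. No computable function of the domain bounds the least $n\ge4$ with $G^*(n)<L^*(n)$, when there is one.

*Proof.* The first claim is immediate from Theorem 15. For each $n$ both optima can be computed, so a computable bound would decide halting. ∎

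## 7. Related Work

### 7.1. Invariants and state variables

Templates and strong safety come from Bernardini, Fagnani and Smith (2017, 2018), who extend the synthesis of Helmert (2009) to durative actions. Fišer and Komenda (2018) and Fišer (2020) infer richer mutex groups at the ground and at the lifted level. Fišer and Komenda also determine the complexity of inferring mutex groups in a ground task. Our question concerns the selection that follows inference.

Edelkamp and Helmert (1999) select groups so as to shorten the state encoding. Helmert (2009) grounds the templates and covers the atoms greedily. Fišer et al. (2021) tailor the selection to a planning technique. The closest procedure to our lifted covers is that of Filipe and Behnke (2026), who first take all instances of lifted groups that cover a whole predicate, and then continue greedily. We know of no earlier comparison between the optimal lifted and the optimal ground selection.

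### 7.2. Symmetric solutions in lifted inference

Sarkhel et al. (2014) and Mittal et al. (2014) identify classes of Markov logic networks that have a most probable assignment in which all groundings of a predicate agree. Part 1 of Theorem 4 is an analogue of those results for covers.

### 7.3. Extremal combinatorics

The sampling arguments in Theorems 4 and 8 follow the averaging of Katona, Nemetz and Simonovits (1964). Lemma 6 uses the deletion method of Erdős (1959), and Lemma 13 adapts the double subdivision of edges used by Poljak (1974).

Hatami and Norine (2011) proved that linear inequalities between graph homomorphism densities are undecidable. Li and Liu (2026) proved undecidability results for Turán densities of uniform hypergraphs, and theirs is the closest work to Section 6. A direct translation of a hypergraph problem into a covering problem needs relations whose arity is the number of vertices of the forbidden hypergraphs. Theorem 15 needs only choices on single objects and pairs, and constraints on triples. Its proof does not use either of these works.

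## 8. Conclusions and Future Work

Whether state variables can be selected at the lifted level depends on how types repeat. If no template fixes two objects of the same type, whole templates are asymptotically optimal. Otherwise the selection contains Turán's problem, whole templates can lose a factor arbitrarily close to $a!$, and their optimality is undecidable. For a single type, hashing the objects into boundedly many buckets recovers the optimal density to any accuracy.

Our upper bounds concern covers of all atoms by a given family. A translator that first discards unreachable atoms works with a less symmetric problem, to which they need not apply. In our lower bounds every atom is reachable.

Two questions remain open. The first is the exact worst ratio for domains without quantified or negative conditions. The second is how the ratio changes when the cost of a variable is its number of bits.

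## Appendix: Proofs

**Proof of Theorem 5.** Let $X$ be an optimal ground cover. Choose one object $o_\theta$ of each type, uniformly and independently. Each template has exactly one instance on these objects, and that instance is uniformly distributed. Let $S$ be the set of templates for which it belongs to $X$. The expectation of $\sum_{T\in S}N_T$ is $|X|$.

A relation without a repeated type has an atom on the chosen objects, so it occurs in $S$.

Now let $r$ have positions $i\ne j$ of the same type $\theta$. By hypothesis, every component of $r$ counts $i$ or $j$, and $r$ has no other repetition of types. So all templates containing $r$ have one slot for each type of $r$, and hence the same number $N_r$ of instances.

Fix the chosen objects of the other types. Suppose that $r$ is absent from $S$ for two choices $o\ne o'$ of $o_\theta$. Then $X$ does not cover the atom with $o$ at $i$, $o'$ at $j$ and the fixed objects elsewhere, which is impossible. So $r$ is absent with probability at most $1/\nu$.

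It follows that $|X|\ge(1-1/\nu)N_r$. Adding a template for $r$ whenever it is absent has expected cost at most $N_r/\nu\le|X|/(\nu-1)$. Summing over $r$ gives the bound. ∎

**Proof of Lemma 6.** Put $\eta=(\varepsilon/2)^{K|\Lambda|}$ and $C=\lceil8|\Lambda|/\eta\rceil$. For each $\Delta$, draw $Ct$ independent uniform $\Delta$-edges. Constants in $O(\cdot)$ do not depend on $t$.

Let $S$ be a set of fewer than $(1-\varepsilon)Kt$ vertices. Fewer than $K$ pools have at least $(1-\varepsilon)t$ vertices in $S$. Choose $\Delta$ to contain the indices of those pools. For $t\ge2K/\varepsilon$, a random $\Delta$-edge misses $S$ with probability at least $\eta$.

By the Chernoff bound, the probability that fewer than $\eta Ct/2$ edges miss $S$ is at most $e^{-\eta Ct/8}\le e^{-|\Lambda|t}$. There are at most $2^{|\Lambda|t}$ sets $S$. So, with probability $1-o(1)$, each of them is missed by at least $\eta Ct/2\ge4t$ edges.

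Call a *short cycle* either two edges that share two vertices, or three edges that meet pairwise in three distinct vertices. There are $O(t)$ edges and $O(t)$ vertices, and an edge contains two given vertices with probability $O(t^{-2})$. The expected number of short cycles is therefore $O(t^2t^2t^{-4}+t^3t^3t^{-6})=O(1)$. With probability $1-o(1)$ there are fewer than $t$ of them. Deleting one edge from each preserves property 2.

For property 1, let $e_1$ and $e_2$ be two edges of the collection, meeting in the vertex $v$. An edge that meets both and avoids $v$ would complete a short cycle. ∎

**Proof of Theorem 7.** Take the hypergraph of Lemma 6, with a parameter $\varepsilon'$ and a number of buckets $m$ to be fixed below. Each edge $e$ becomes a relation $r_e$ of arity $a$, and each vertex becomes a template with $k=a-1$ slots. In each pool that $e$ meets, match the $K$ vertices of $e$ with the $K$ injections $\sigma:[k]\to[a]$, and give each vertex the corresponding component $(r_e,\sigma)$. Discard templates without components.

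*Lifted covers.* Suppose that $r_e$ and $r_{e'}$, with $e\ne e'$, occur in one invariant template. Then an atom of the first and an atom of the second cannot be true together. By Proposition 3 they conflict, so $e$ meets $e'$. By property 1, the edges of all relations of an invariant template have a common vertex.

By property 2, a lifted cover therefore uses at least $(1-\varepsilon')Kt$ templates. Each has $k$ or $k+1$ slots, so
$$L^*(n)\ge(1-\varepsilon')Kt\,(n)_k.$$

*A ground cover.* Fix $K$ *reserve* pools, and let $h$ be a random map from the objects to $[m]$. For each tuple $\bar x$ of $k$ distinct objects, choose instances on $\bar x$ as follows:

- if $h(\bar x)\in\Lambda$, take all templates of the pool $\Pi_{h(\bar x)}$;
- otherwise, take all templates of the reserve pools.

Consider an atom $r_e(\bar o)$, where $e$ is a $\Delta$-edge. If $h(\bar o)$ has distinct entries, the $K$ tuples $h(\bar o\circ\sigma)$ are distinct members of $\Lambda$. One of them lies outside $\Delta$. Its pool has a template with the component $(r_e,\sigma)$ for that $\sigma$, and this template covers the atom.

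If two entries of $h(\bar o)$ coincide, then, since $a\ge3$, some $\sigma$ has both positions in its image. All reserve pools are chosen on $\bar o\circ\sigma$. One of them is indexed outside $\Delta$, and again covers the atom.

Taking expectations,
$$G_{\mathcal F}(n)\le t\,(n)_k\Big(1+K\tbinom k2/m\Big).$$
Choosing $\varepsilon'$ small and $m$ large gives the claim. Finally, $L_{\mathcal F}\ge L^*$ because the templates of $\mathcal F$ are invariant. ∎

**Proof of Theorem 8.** Restrict an optimal cover on $n\ge m$ objects to its $k$-slot instances on a random set of $m$ objects. These cover the core atoms on that set, and their expected number is at most $G(n)(m)_k/(n)_k$. Hence $G(n)\ge v_m(n)_k$.

Conversely, let $X$ be an optimal cover of the core atoms on $[m]$. For a core relation $r$, call a tuple $\bar u\in[m]^{a(r)}$:

- *served* if $T(\bar u\circ\sigma)\in X$ for some component $(r,\sigma)$ of some $T$;
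- *degenerate* if $\bar u\circ\sigma$ has a repeated entry for some component $(r,\sigma)$;
- *exceptional* if it is neither.

Tuples with distinct entries are served. An exceptional tuple therefore has length $k+1$ and exactly one coincidence $u_i=u_j$, and every component of $r$ counts $i$ or $j$.

Given $i$, $j$ and the other entries, at most one common value of $u_i$ and $u_j$ is exceptional. Indeed, if $b\ne b'$ both were, the atom with $b$ at $i$ and $b'$ at $j$ would not be covered by $X$. The pair $\{i,j\}$ must contain any fixed counted position of $r$, which leaves at most $k$ pairs. So $r$ has at most $km^{k-1}$ exceptional tuples. Adding one instance for each, we obtain a set $X'$ that serves all non-degenerate tuples, with
$$|X'|\le v_m m^k+R_0km^{k-1}.$$

Let $h$ be a balanced map from the $n$ objects to $[m]$. Choose:

1. every instance $T(\bar x)$ with $T(h(\bar x))\in X'$;
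2. on every $k$-tuple $\bar x$ for which $h(\bar x)$ has a repeated entry, and for each core relation $r$, one fixed template for each of the at most $k+1$ images of the components of $r$;
3. all instances of the templates with fewer than $k$ slots.

A core atom $r(\bar o)$ is covered by item 2 if $h(\bar o)$ is degenerate, and by item 1 otherwise. The other atoms are covered by item 3. The size of this cover is at most
$$\Big(v_m+\frac{R_0k}{m}+\frac{R_0(k+1)\binom k2}{m}\Big)n^k+O(n^{k-1})\le\Big(v_m+\frac{R_0k^3}{m}\Big)n^k+O(n^{k-1}).$$
So the lower and upper limits of $G(n)/n^k$ lie in $[v_m,v_m+R_0k^3/m]$ for every $m$, and hence coincide. ∎

**Proof of Lemma 9.** Repeatedly pick a uniformly random remaining vertex as pivot, make a class of it and its remaining neighbours, and remove the class.

Call a triple *bad* if it spans exactly two edges. A pair has to be changed exactly when, while both its vertices remain, the pivot is a third vertex that forms a bad triple with it. For a bad triple $\beta$, let $\pi_\beta$ be the probability that one of its vertices is picked while all three remain. The expected number of changes is $\sum_\beta\pi_\beta$.

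A pair $e\subset\beta$ is changed because of $\beta$ with probability $\pi_\beta/3$, and these events are disjoint for different $\beta$. Hence $\sum_{\beta\supset e}\pi_\beta\le3$. Every bad triple contains a pair of $W$, so $\sum_\beta\pi_\beta\le3|W|$. ∎

**Proof of Proposition 10.** Let $q_t$ and $c_j(t)$ be the state and the counters of $M$ at time $t$. Note that $c_j(t)\le t$.

*Part 1.* Let $M$ halt at time $\tau$, and put $b=\lfloor n/3^{\tau+1}\rfloor$. Take disjoint blocks $B_0,\dots,B_\tau$ with $|B_t|=3^tb$, and put $B_{-1}=B_{\tau+1}=\emptyset$. Define the structure as follows.

- $I=B_0$ and $H=B_\tau$.
- $B_t$ satisfies $P_{t\bmod2}$ and $Q_{q_t}$, and also $Q'_{q_{t+1}}$ if $t<\tau$.
- $S=\bigcup_t B_t\times B_{t+1}$, $\;X_j=\bigcup_t B_t\times B_{c_j(t)}$ and $X'_j=\bigcup_{t<\tau}B_t\times B_{c_j(t+1)}$.
- The classes of $E_p$ are the sets $B_t\cup B_{t+1}$ with $-1\le t\le\tau$ and $t\equiv p\pmod 2$, and the set of elements outside all blocks.

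Nothing else holds. The rules (R1)–(R10) are satisfied by construction. For $0\le t<\tau$, the class $B_t\cup B_{t+1}$ has $\lambda_p$-sum $-3\cdot3^tb+3^{t+1}b=0$. On the remaining classes $\lambda_p$ vanishes. By (1), $w(\mathfrak A)=-b^2$.

*Part 2.* Suppose that $w(\mathfrak A)+180|W|<0$, and put $s=|I|$. Since $\Phi$ holds on singletons, each $E_p$ is reflexive. By Lemma 9, $E_p$ differs from an equivalence relation $\sim_p$ on at most $3|W|$ pairs.

Let $W'$ consist of $W$ and all changed pairs, so that $|W'|\le7|W|$. Each change alters $w(\mathfrak A)$ by at most $18$, and so all of them alter it by at most $108|W|$. As in (1),
$$0>w(\mathfrak A)+180|W|\ \ge\ \sum_p\sum_{C\text{ class of }\sim_p}\lambda_p(C)^2-s^2+10|W'|.$$
Hence $s\ge1$, and
$$|W'|<s^2/10,\qquad|\lambda_p(C)|<s\ \text{ for every class $C$ of }\sim_p. \tag{2}$$

We now build sets $A_0,A_1,\dots$ with three properties, where $p=t\bmod 2$:

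- $|A_t|\ge s$;
- all elements of $A_t$ satisfy $P_p$;
- any two elements of $A_t$ are $E_p$-related unless they form a pair of $W'$.

By (R2) we can take $A_0=I$.

Given $A_t$, some $x\in A_t$ lies in at most $2|W'|/|A_t|<s/5$ pairs of $W'$ within $A_t$. Let $B_t$ consist of $x$ and the elements $y\in A_t$ with $\{x,y\}\notin W'$. Then
$$|B_t|>|A_t|-s/5\ge4s/5.$$
The set $B_t$ lies in one class $C_t$ of $\sim_p$, and $H$ is constant on $B_t$ by (R4). If $H$ holds on $B_t$, we stop.

Otherwise, let $A_{t+1}=\{y\in C_t:\lambda_p(y)=1\}$. Each element of $B_t$ has $\lambda_p=-3$, so (2) gives $-s<\lambda_p(C_t)\le|A_{t+1}|-3|B_t|$. Therefore
$$|A_{t+1}|>3|A_t|-8s/5>|A_t|.$$
The elements of $A_{t+1}$ satisfy $P_{1-p}$. Two of them that do not form a pair of $W'$ are $E_p$-related, and hence $E_{1-p}$-related by (R3). So $A_{t+1}$ has the three properties.

The sets $A_t$ grow strictly, so the process stops at some time $\tau$. The sets $B_0,\dots,B_\tau$ are pairwise disjoint:

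- $H$ separates $B_\tau$ from the others;
- (R1) separates sets of different parity;
- for $t<t'<\tau$ of equal parity, $C_t\ne C_{t'}$ because $|A_{t+1}|\ne|A_{t'+1}|$.

Choose $x_t\in B_t$ uniformly and independently. A given pair of $W'$ is chosen with probability at most $25/(16s^2)$. By (2), the expected number of chosen pairs of $W'$ is less than one. Fix a choice with none. Then $\Phi$ holds on $\{x_0,\dots,x_\tau\}$.

We have $I(x_0)$ and $H(x_\tau)$. Both $x_t$ and $x_{t+1}$ lie in $C_t$, so they are $E_p$-related, and (R5) gives $S(x_t,x_{t+1})$. By (R2), (R6)–(R9) and induction on $t\le\tau$, we obtain $Q_{q_t}(x_t)$ and $X_j(x_t,x_{c_j(t)})$. Since $q_\tau$ is non-halting, this contradicts (R10). ∎

**Proof of Proposition 11.** Call a model $\alpha$ of $\Phi$ on $\{1,2\}$ a *diagram*, and let $w(\alpha)$ be its value of $w(1,2)$. We introduce a binary symbol for each diagram $\alpha$, with *gain* $g(\alpha)=100-w(\alpha)$, and a unary symbol $Z$ with gain $g(Z)=10$. A *fact* is a symbol applied to distinct objects or variables.

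We forbid two kinds of patterns:

- **(a)** Any set of at most three facts $\alpha(u,v)$, on variables among $x,y,z$, that is not realisable. It is realisable if some model of $\Phi$ on its variables induces $\alpha$ on $(u,v)$ for each of its facts.
- **(b)** $\{Z(x),\alpha(x,y)\}$ if element 1 of $\alpha$ satisfies some unary predicate, and $\{Z(y),\alpha(x,y)\}$ if element 2 does.

In every pattern, each fact omits at most one variable. A set of facts on objects is *free* if it contains no injective image of a forbidden pattern. Its gain is the sum of the gains of its facts.

*The family.* For each symbol $Y$, create $g(Y)$ templates, called its *copies*, with one slot per argument. For each forbidden pattern, and each way of picking one copy for each of its facts, create a relation whose positions are the variables of the pattern. Give each picked copy the component of this relation that sends its slots to the arguments of the fact. Listing each relation twice ensures that every template has at least two components.

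Given a set $X$ of instances, let $\Gamma(X)$ be the set of facts $Y(\bar x)$ such that the instance on $\bar x$ of some copy of $Y$ is missing from $X$. By construction, $X$ is a cover if and only if $\Gamma(X)$ is free. The number of missing instances is at most the gain of $\Gamma(X)$. Conversely, for a free set $\Gamma$, omitting all copies of its facts leaves a cover.

Let $N$ be the total number of instances. Then $N-G_{\mathcal G}(n)$ is the largest gain of a free set. Likewise, $N-L_{\mathcal G}(n)$ is the largest gain of a free set in which each symbol holds everywhere or nowhere. We call such a set *uniform*.

*Uniform sets.* Put $g_0=100n(n-1)+10n$. The structure in which $E_0$ and $E_1$ are total and all other predicates are empty is a model of $\Phi$. Its diagram, together with $Z$, gives a uniform free set of gain $g_0$.

By (a), a free set has at most one diagram on each ordered pair. If a uniform free set uses $\alpha$, then $\{\alpha(x,y),\alpha(y,x)\}$ is realisable, so the two elements of $\alpha$ satisfy the same unary predicates. If $I$ is false on them, then $w(\alpha)$ is a sum of squares. If $I$ is true, then (R2) and (R10) give $P_0$, $E_0$ and $\neg H$, so $w(\alpha)\ge9-1$. In both cases $g(\alpha)\le100$. Hence $L_{\mathcal G}(n)=N-g_0$, whether or not $M$ halts.

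*If $M$ halts.* Take the model $\mathfrak A$ of Proposition 10(1), and put on each ordered pair the diagram that it induces. This set is free. Since $w(x,x)\ge-1$, its gain is
$$100n(n-1)-w(\mathfrak A)+\sum_xw(x,x)\ \ge\ g_0+cn^2-11n.$$
This proves part 2.

*If $M$ does not halt.* Let $\Gamma$ be free, and let $W$ be the set of unordered pairs that carry no diagram in either order. We define a structure $\mathfrak A$ by putting together the diagrams of $\Gamma$. Two binary facts that share an object involve at most three objects, so by (a) they agree where they overlap. On pairs of $W$, all binary predicates are false. An object in no binary fact satisfies only $E_0(x,x)$ and $E_1(x,x)$.

The relations $E_0$ and $E_1$ are symmetric. By (a), $\Phi$ holds on every set of at most three objects without a pair from $W$. Since the rules have at most three variables, it holds on every set without such a pair.

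An ordered pair with a diagram gains $100-w(x,y)$. An ordered pair without one gains $0\le100-w(x,y)-90$, and there are at least $2|W|$ of those. By (b), an object with $Z$ has $w(x,x)=0$, so each object gains at most $10-w(x,x)$. The gain of $\Gamma$ is therefore at most
$$g_0-w(\mathfrak A)-180|W|,$$
which is at most $g_0$ by Proposition 10(2). This proves part 1. ∎

**Proof of Lemma 13.** For each template $T$ of $\mathcal G$ and each component $c=(r,\sigma)$ of $T$, introduce new relations $f_c$ and $f'_c$ on the slots of $T$. Components of different templates are regarded as different. Replace $T$ by the templates with instances
$$A_c(\bar x)=\{r(\bar o):\bar o\circ\sigma=\bar x\}\cup\{f_c(\bar x)\},\quad B_c(\bar x)=\{f_c(\bar x),f'_c(\bar x)\},\quad T'(\bar x)=\{f'_c(\bar x):c\in T\}.$$
Let $e(n)$ be the number of atoms $f_c(\bar x)$.

Given a cover $X$ for $\mathcal G$, choose $T'(\bar x)$ and all $A_c(\bar x)$ when $T(\bar x)\in X$, and choose all $B_c(\bar x)$ otherwise. This is a cover for $\mathcal F$ of size $|X|+e(n)$.

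Conversely, a cover $X'$ for $\mathcal F$ contains $A_c(\bar x)$ or $B_c(\bar x)$ for every $c$ and $\bar x$. Put $T(\bar x)$ in $X$ if $X'$ contains $T'(\bar x)$, or contains both $A_c(\bar x)$ and $B_c(\bar x)$ for some $c\in T$. Then $|X|\le|X'|-e(n)$. If $A_c(\bar x)\in X'$, then $T(\bar x)\in X$, because $f'_c(\bar x)$ is covered. So $X$ is a cover.

Both maps preserve lifted covers, so both optima increase by exactly $e(n)$.

For (T1), consider a set of pairwise conflicting atoms.

- If it contains $f'_c(\bar x)$, it lies in $B_c(\bar x)$ or in $T'(\bar x)$, since $f_c(\bar x)$ conflicts with no other atom of $T'(\bar x)$.
- If it contains $f_c(\bar x)$ and no primed atom, it lies in $A_c(\bar x)$.
- Otherwise its atoms belong to one original relation and pairwise differ in exactly one position. That position is the same for all pairs, so the set lies in one instance $A_c(\bar x)$.

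For (T2), each instance contains two atoms that lie together in no other instance. These are $f_c(\bar x)$ and an original atom in $A_c(\bar x)$, the two atoms of $B_c(\bar x)$, and any two atoms of $T'(\bar x)$. ∎

**Proof of Proposition 14.** Take the $N$ instances $\{\mathtt{free},\mathtt{busy}\}$ and add a ground or lifted cover for $\mathcal F$. This gives the upper bounds within $\mathcal F^+$. It remains to bound $G^*$ and $L^*$ from below.

Two old atoms that do not conflict use disjoint locks, so they can be true together. By (T1), the old atoms of any mutex set lie in one instance of $\mathcal F$.

Next, let $\gamma$ be an instance of $\mathcal F$ and $z$ an old atom. We claim that $\mathtt{busy}(\gamma)$ can be true while $z$ is held. If $z\in\gamma$, it suffices to hold $z$. Otherwise, some $z'\in\gamma$ does not conflict with $z$, since by (T1) the set $\gamma\cup\{z\}$ would else lie in an instance, against (T2). We then hold both $z$ and $z'$.

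Taking $z$ in another instance $\gamma'$ shows that $\mathtt{busy}(\gamma)$ and $\mathtt{busy}(\gamma')$ can also be true together. So a mutex set with a $\mathtt{busy}$ atom contains no other $\mathtt{busy}$ atom and no old atom. Hence $G^*(n)\ge N+G_{\mathcal F}(n)$.

Now consider a lifted cover by invariant templates. Those with a $\mathtt{busy}$ relation have no old relation, and have at least $N$ instances in total. Let $T^*$ be one with an old relation $r$. The old atoms of an instance of $T^*$ lie in an instance of some $T\in\mathcal F$, so $T$ contains all old relations of $T^*$.

Suppose that $T$ had more slots than $T^*$. Then $r$ would have a counted position in $T^*$ and none in $T$. Since $n>a$, the instance of $T^*$ would contain at least two atoms of $r$, while that of $T$ contains only one. This is impossible, so $N_T\le N_{T^*}$.

Replacing each such $T^*$ by the corresponding $T$ gives a lifted cover for $\mathcal F$ that is no larger. Hence $L^*(n)\ge N+L_{\mathcal F}(n)$. ∎

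## References

Ailon, N., Charikar, M., Newman, A., 2008. Aggregating inconsistent information: ranking and clustering. Journal of the ACM 55(5).

Bernardini, S., Fagnani, F., Smith, D. E., 2017. Extracting lifted mutual exclusion invariants from temporal planning domains. arXiv:1702.01886.

Bernardini, S., Fagnani, F., Smith, D. E., 2018. Extracting mutual exclusion invariants from lifted temporal planning domains. Artificial Intelligence 258, 1–65.

Edelkamp, S., Helmert, M., 1999. Exhibiting knowledge in planning problems to minimize state encoding length. In: Proceedings of ECP.

Erdős, P., 1959. Graph theory and probability. Canadian Journal of Mathematics 11, 34–38.

Filipe, J., Behnke, G., 2026. When both grounding and not grounding are bad: a partially grounded encoding of planning into SAT. arXiv:2603.19429.

Fišer, D., 2020. Lifted fact-alternating mutex groups and pruned grounding of classical planning problems. In: Proceedings of AAAI.

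Fišer, D., Gnad, D., Katz, M., Hoffmann, J., 2021. Custom-design of FDR encodings: the case of red-black planning. In: Proceedings of IJCAI.

Fišer, D., Komenda, A., 2018. Fact-alternating mutex groups for classical planning. Journal of Artificial Intelligence Research 61, 475–521.

Hatami, H., Norine, S., 2011. Undecidability of linear inequalities in graph homomorphism densities. Journal of the American Mathematical Society 24, 547–565.

Helmert, M., 2009. Concise finite-domain representations for PDDL planning tasks. Artificial Intelligence 173, 503–535.

Katona, G., Nemetz, T., Simonovits, M., 1964. On a problem of Turán in the theory of graphs. Matematikai Lapok 15, 228–238.

Li, H., Liu, X., 2026. Turing universality, computability, and incompleteness in hypergraph Turán theory. arXiv:2609.04295.

Minsky, M., 1967. Computation: Finite and Infinite Machines. Prentice-Hall.

Mittal, H., Goyal, P., Gogate, V., Singla, P., 2014. New rules for domain independent lifted MAP inference. In: Proceedings of NIPS.

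Poljak, S., 1974. A note on stable sets and colorings of graphs. Commentationes Mathematicae Universitatis Carolinae 15, 307–309.

Sarkhel, S., Venugopal, D., Singla, P., Gogate, V., 2014. Lifted MAP inference for Markov logic networks. In: Proceedings of AISTATS.
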